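\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Sharing technologies in lot-sizing games:\\ the cost of monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study lot-sizing games in which every coalition uses the cheapest ordering, holding and backlogging technologies of its members. Without setup costs, the Owen point is a core-allocation under which no firm is hurt by a new partner or a cheaper technology. We determine what fraction of the total cost stable allocations with either property can be guaranteed to recover when setup costs are present. With $T$ periods and unrestricted demands it is exactly $1/T$. With integer demands of total at most $\Delta$ and an unrestricted horizon, its reciprocal lies between $\log_2\Delta-1$ and $\log_2\Delta+1.45$. Explicit unit prices achieve both guarantees. We then ask only that a firm which improves its own technology should not pay more. No core selection has this property, and for a single improvement from a given situation the best fraction is exactly $3/4$.
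\end{abstract}

\section{Introduction}

Firms that plan their orders together save setup costs, and they save more if they also share suppliers and warehouses. Such an agreement needs a division of the joint cost that no group of firms wishes to leave. It also needs its members to welcome efficient partners and to disclose their own technologies. This paper measures the conflict between these two needs.

Van den Heuvel et al. (2007) introduced economic lot-sizing games (henceforth, ELS-games), in which all firms have the same costs, and proved that their cores are nonempty. Chen and Zhang (2016) obtained core-allocations from suitable dual prices. Guardiola et al. (2008, 2009) studied production-inventory games (henceforth, PI-games), in which firms share heterogeneous technologies but have no setup costs. There the Owen point charges each unit of demand its cheapest delivery cost. It belongs to the core, no share rises when a cost falls, and it extends to a population monotonic allocation scheme (henceforth, pmas) in the sense of Sprumont (1990).

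Guardiola et al. (2021a) combined both models in the class of setup-inventory games (henceforth, SI-games). They proved that these games are totally balanced, extended the Owen point, and proposed a pmas for the situations they call consolidated. They also asked how the cores with and without setup costs are related. A further family of allocations appears in Guardiola et al. (2021b).

When a pmas does not exist, one may keep stability and monotonicity and recover only part of the cost. For metric facility location the best fraction is $1/3$, by P\'al and Tardos (2003) and Immorlica et al. (2008). Xu and Yang (2009) gave a scheme of this kind for ELS-games under a weak triangle inequality, and Li et al. (2014) treated several levels. In those models a newcomer does not change the technology. We know of no earlier bounds for SI-games.

Incentives to reduce costs have a separate literature. Young (1985) and Housman and Clark (1998) showed that, on general games, a core selection must sometimes penalize a player whose coalitions become more efficient. The Owen point shows that this need not happen for rules defined on PI-situations. Recently, Pourpouneh and Rajabighamchi (2026) studied customers who share fixed service costs and may conceal part of their time windows. They found that a core selection can deter concealment by one customer, although not by groups. In their model a customer's flexibility applies only to that customer's demand.

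Our contribution consists of three sharp bounds. The first two hold both for population monotonicity and for solidarity, which requires that no share rise when a cost falls.
\begin{itemize}
\item With $T$ periods and unrestricted demands, the fraction that can be guaranteed is exactly $1/T$. One setup cost, equal for all firms, suffices to force this loss (Theorem \ref{th:T}).
\item With integer demands of total at most $\Delta$ and an unrestricted horizon, it is $1/(\log_2\Delta+O(1))$ (Theorem \ref{th:D}). The guarantee comes from an explicit extension of the Owen point and needs no assumption on the nonnegative costs.
\item If only a single innovating firm must be protected, the fraction is exactly $3/4$ (Theorem \ref{th:34}).
\end{itemize}
The impossibility results allow negative shares. Those for population monotonicity use firms that have a technology but no demand. We also show that consolidation, as formally defined by Guardiola et al. (2021a), does not ensure a pmas (Example \ref{ex:cons}).

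\section{Model}

There are $T$ periods. A \emph{technology} is a nonnegative vector $z=(k,h,b,p)$ where, for each period $t$:
\begin{itemize}
\item $k_t$ is the setup cost and $p_t$ is the unit purchasing cost;
\item $h_t$ and $b_t$ are the unit costs of inventory and of backlog at the end of the period.
\end{itemize}
A unit ordered in period $s$ for period $t$ costs
\[
u_{st}=\begin{cases}p_s+\sum_{r=s}^{t-1}h_r&\text{if }s\le t,\\[2pt]
p_s+\sum_{r=t}^{s-1}b_r&\text{if }s>t.\end{cases}
\]
The optimal cost of a nonzero demand vector $d\in\mathbb Z_+^T$ is
\[
C(d,z)=\min_{\varnothing\ne O\subseteq\{1,\dots,T\}}\Big\{\sum_{s\in O}k_s+\sum_{t=1}^Td_t\min_{s\in O}u_{st}\Big\},
\]
and $C(0,z)=0$. This function is nondecreasing in both arguments and subadditive in $d$.

An \emph{SI-situation} $(N,D,Z)$ gives each firm $i$ in a finite set $N$ a demand $d^i\in\mathbb Z_+^T$ and a technology $z^i$. A nonempty coalition $S$ has demand $d^S=\sum_{i\in S}d^i$ and technology $z^S=\min_{i\in S}z^i$, where the minimum is taken coordinatewise. The associated \emph{SI-game} is $c(S)=C(d^S,z^S)$, with $c(\varnothing)=0$. The \emph{total demand} is $\sum_td^N_t$.

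Write $x(S)=\sum_{i\in S}x_i$. For $0\le\alpha\le1$, an allocation $x\in\mathbb R^N$ is \emph{$\alpha$-stable} if
\[
x(N)\ge\alpha c(N)\qquad\text{and}\qquad x(S)\le c(S)\quad\text{for all }S\subseteq N.
\]
The $1$-stable allocations form the core.

\section{Monotonicity in lot-sizing with heterogeneous costs}

A \emph{rule} assigns an allocation to each SI-situation in some class. It may use all the data of the situation, and it is $\alpha$-stable if all its allocations are. It is a \emph{price rule} if, like the Owen point, it has the form $x_i=\sum_t\pi_td^i_t$ for unit prices $\pi_t$ that depend on the situation.

\begin{definition}
A rule is \emph{solidary} if no share increases when costs are lowered and demands are unchanged. It is \emph{innovation monotonic} if the share of firm $i$ does not increase when only $z^i$ is lowered.

An \emph{$\alpha$-pmas} of an SI-game is a family $y^S\in\mathbb R^S$, $\varnothing\ne S\subseteq N$, such that $\alpha c(S)\le y^S(S)\le c(S)$, and $y^{S'}_i\le y^S_i$ whenever $i\in S\subseteq S'$.
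\end{definition}

Solidarity is a standard requirement in spanning tree problems (see Berganti\~nos and Vidal-Puga, 2007), and it implies innovation monotonicity. A $1$-pmas is a pmas. In an $\alpha$-pmas each $y^S$ is $\alpha$-stable in the subgame on $S$, because $y^S(U)\le y^U(U)\le c(U)$ for $U\subseteq S$.

We need two lemmas. The first produces monotonic allocations by adding a part of each setup cost to the delivery cost. Consider weights $\omega_{st}(d)\ge0$, defined when $d_t>0$, and the prices
\begin{equation}\label{eq:price}
\pi_t(d,z)=\min_s\{u_{st}+k_s\omega_{st}(d)\}.
\end{equation}
Periods without demand are omitted from all sums involving prices or weights.

\begin{lemma}\label{lem:price}
Fix a horizon or an upper bound on the total demand. Suppose that, within this class, each $\omega_{st}$ is nonincreasing in $d$, that $\sum_td_t\omega_{st}(d)\le1$ for every $s$, and that $\sum_td_t\pi_t(d,z)\ge\alpha C(d,z)$. Then
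\[
y^S_i=\sum_t\pi_t(d^S,z^S)\,d^i_t
\]
is an $\alpha$-pmas of every game in the class, and $y^N$ defines an $\alpha$-stable solidary price rule.
\end{lemma}

\begin{proof}
The prices are nondecreasing in $z$ and nonincreasing in $d$, which gives both monotonicity properties. Bound $\pi_t$ by the term of \eqref{eq:price} whose index $s$ serves $t$ in an optimal plan. Each setup of that plan receives total weight at most one. Hence $\sum_td_t\pi_t(d,z)\le C(d,z)$.
\end{proof}

The second lemma lets us prove impossibility for both properties at once. Fix a set $A$ of firms with given demands and a finite set $\mathcal Z$ of technologies. Put $c_z(U)=C(d^U,z)$ for $U\subseteq A$. An \emph{ordered $\alpha$-family} consists of an $\alpha$-stable allocation $x^z$ of $c_z$ for each $z\in\mathcal Z$, with $x^z\le x^{z'}$ whenever $z\le z'$. An $\alpha$-stable solidary rule clearly provides one.

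\begin{lemma}\label{lem:transfer}
Give each firm in $A$ the coordinatewise maximum of the technologies in $\mathcal Z$. Suppose that every game obtained by adding firms with zero demand and technologies in $\mathcal Z$ has an $\alpha$-pmas. Then an ordered $\alpha$-family exists.
\end{lemma}

\begin{proof}
For each $z\in\mathcal Z$ add a set $E_z$ of $q$ such firms with technology $z$, and take an $\alpha$-pmas. The coalition $S_z=A\cup\bigcup_{z'\ge z}E_{z'}$ has technology $z$. Let $x^z$ be the restriction of $y^{S_z}$ to $A$. If $z\le z'$, then $S_z\supseteq S_{z'}$ and so $x^z\le x^{z'}$.

The added firms have zero stand-alone cost, so their shares are nonpositive. Therefore $x^z(A)\ge\alpha c_z(A)\ge0$. Put $W=\sum_{i\in A}c(\{i\})$, which does not depend on $q$. Individual rationality gives $x^z(A)\le W$ and $x^z\in[-W,W]^A$.

The shares of the added firms in $y^{S_z}$ sum to at least $-W$. Thus some $j\in E_z$ has share at least $-W/q$, and stability for $U\cup\{j\}$ gives
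\[
x^z(U)\le c_z(U)+W/q\qquad\text{for all }U\subseteq A.
\]
Let $q\to\infty$ along a subsequence on which all the vectors $x^z$ converge.
\end{proof}

\begin{theorem}\label{th:T}
On the class of SI-situations with $T$ periods, each of the following statements holds if and only if $\alpha\le1/T$.
\begin{itemize}
\item[(i)] Every game has an $\alpha$-pmas.
\item[(ii)] There is an $\alpha$-stable solidary rule.
\item[(iii)] There is an $\alpha$-stable innovation monotonic price rule.
\end{itemize}
The same is true if every firm must have the setup costs $(1,0,\dots,0)$.
\end{theorem}

\begin{proof}
For sufficiency take $\omega_{st}(d)=1/(Td_t)$. By subadditivity,
\[
\sum_td_t\pi_t\ge\frac1T\sum_{t:d_t>0}\min_s\{d_tu_{st}+k_s\}\ge\frac1TC(d,z),
\]
and Lemma \ref{lem:price} gives all three statements.

For necessity let $T\ge2$ and fix an integer $M\ge2$. The aggregate demand is $d_t=M^t$. Define $z^0$ by
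\[
k=(1,0,\dots,0),\qquad p=(0,1,\dots,1),\qquad h=0,\qquad b=(1,\dots,1).
\]
One order in period $1$ shows that $C(d,z^0)\le1$. Obtain $z^1,\dots,z^T\le z^0$ by the following changes:
\begin{itemize}
\item in $z^1$, set $p_2=0$ and $b_1=1/M$;
\item in $z^j$ with $j\ge2$, set $p_2=M^{-j}$ and $b_1=0$, and also $p_{j+1}=0$ if $j<T$.
\end{itemize}
Under $z^j$, the cheapest delivery cost from the periods $s\ge2$ is $M^{-j}$ for $t\le j$ and zero for $t>j$. Serving period $j$ therefore costs at least $1$, with or without the setup, and $C(d,z^j)\ge1$. All the other periods together can be served for $\sum_{t<j}M^{t-j}\le1/(M-1)$.

For (i) and (ii), let firm $t$ own the demand of period $t$. Either statement yields an ordered $\alpha$-family, in which
\[
x^{z^0}_j\ge x^{z^j}_j\ge\alpha-\frac1{M-1}\qquad(j=1,\dots,T).
\]
The left-hand sides sum to at most $1$. Hence $\alpha\le1/T+1/(M-1)$.

For (iii), split the demand of period $t$ between a small firm with one unit and a large firm with $M^t-1$ units. Let $\pi$ be the prices when all firms have technology $z^0$. Let $\pi'$ be the prices after the small firm of period $j$ adopts $z^j$. Innovation monotonicity gives $\pi'_j\le\pi_j$. After the change, the coalition of all firms except the large firm of period $j$ costs at most $2/(M-1)$. Thus
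\[
(M^j-1)\pi_j\ge(M^j-1)\pi'_j\ge\alpha-\frac2{M-1}.
\]
Again the left-hand sides sum to at most $1$. In both cases, let $M\to\infty$.
\end{proof}

Guardiola et al. (2021a) say that a period is consolidated if some firm forces an order in that period in every coalition containing it. By their Definition 5.1, a situation is consolidated if all ordering periods of all coalitions are consolidated. The next example illustrates the preceding proof within this class.

\begin{example}\label{ex:cons}
There are two periods and five firms, and holding costs are zero.
\[
\begin{array}{|c|c|c||c|c||c|c||c|c|}
\hline
&\multicolumn{2}{c||}{\text{Demand}}&\multicolumn{2}{c||}{\text{Purchasing}}&\multicolumn{2}{c||}{\text{Backlogging}}&\multicolumn{2}{c|}{\text{Setup}}\\\hline
1&1&0&1&20&20&20&12&0\\\hline
2&0&6&1&20&20&20&12&0\\\hline
3&0&0&1&1&20&20&12&0\\\hline
4&0&0&1&3&2&2&12&0\\\hline
5&1&1&1&0&20&20&0&0\\\hline
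\end{array}
\]
The relevant coalition costs are
\[
\begin{array}{|c|c|c|c|c|c|}
\hline
S&\{1,2\}&\{1,2,3\}&\{2,3\}&\{1,2,4\}&\{1,4\}\\\hline
c(S)&19&19&6&19&5\\\hline
\end{array}
\]
A pmas would satisfy $y_1^{\{1,2\}}\ge y_1^{\{1,2,3\}}\ge13$ and $y_2^{\{1,2\}}\ge y_2^{\{1,2,4\}}\ge14$. Since $27>19$, there is none. Nevertheless, every coalition containing firm $5$ has a unique optimal plan, which orders in both periods. The situation is therefore consolidated.
\end{example}

Thus Theorem 5.5 of Guardiola et al. (2021a), which asserts a pmas for consolidated situations, requires a stronger reading of their definition. Their argument applies when each ordering period of a coalition is forced by one of its own members. Our example does not meet that condition.

\section{Harmonic Owen points}

The demands in Theorem \ref{th:T} grow exponentially. We now show that this growth is necessary, and we determine the dependence on the total demand. Throughout, $\mathcal T=\{t:d_t>0\}$, and a \emph{block} is a possibly empty set of consecutive elements of $\mathcal T$.

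Our benchmark is a vector of dual prices of the kind found by Chen and Zhang (2016). We include a proof of the form that we need.

\begin{lemma}\label{lem:dual}
For every $(d,z)$ there is $v\in\mathbb R_+^{\mathcal T}$ such that
\begin{itemize}
\item[(a)] $\sum_td_tv_t=C(d,z)$;
\item[(b)] $\sum_td_t(v_t-u_{st})^+\le k_s$ for every period $s$;
\item[(c)] $-\sum_{r=t}^{t'-1}b_r\le v_{t'}-v_t\le\sum_{r=t}^{t'-1}h_r$ for all $t<t'$ in $\mathcal T$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V$ be the polytope of vectors $v\ge0$ that satisfy (a) and
\begin{equation}\label{eq:block}
\sum_{t\in I}d_t(v_t-u_{st})\le k_s\qquad\text{for all periods $s$ and blocks $I$.}
\end{equation}
Let $F(t)$ be the optimal cost of the demands of periods $1,\dots,t$ when orders may be placed in any period, with $F(0)=0$. By monotonicity and subadditivity of $C$, the vector $v_t=(F(t)-F(t-1))/d_t$ lies in $V$. We may therefore choose $v\in V$ minimizing $\sum_td_tv_t^2$.

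It suffices to prove (c) for consecutive $t<t'$ in $\mathcal T$. Suppose its upper inequality fails. Each vector $(u_{st})_t$ satisfies (c), so
\[
v_{t'}-u_{st'}>v_t-u_{st}\qquad\text{for all }s.
\]
If \eqref{eq:block} were tight for some $s$ and a block $I$ ending at $t$, the constraint for $I\setminus\{t\}$ would give $v_t-u_{st}\ge0$. The constraint for $I\cup\{t'\}$ would then fail. So no such constraint is tight, and we can transfer a small amount from $d_{t'}v_{t'}$ to $d_tv_t$ without leaving $V$. Since $v_{t'}>v_t$, this lowers the objective, a contradiction. The lower inequality is symmetric.

By (c), $v_t-u_{st}$ is nondecreasing for $t<s$ and nonincreasing for $t\ge s$. The periods where it is positive form a block, and \eqref{eq:block} gives (b).
\end{proof}

Next we define our prices. Place the demand on a line: with $X_0=0$ and $X_t=d_1+\dots+d_t$, period $t$ occupies the segment $(X_{t-1},X_t]$. For parameters $0<a\le\theta\le1$, put
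\begin{equation}\label{eq:harm}
w(r)=\min\{\theta,a/r\},\qquad
\omega_{st}(d)=\frac1{d_t}\int_{X_{t-1}}^{X_t}w(|\tau-X_{s-1}|)\,d\tau,
\end{equation}
where $w(0)=\theta$. We call the allocation given by \eqref{eq:price} and \eqref{eq:harm} a \emph{harmonic Owen point}. It equals the Owen point when all setup costs vanish.

These weights are nonincreasing in $d$. Indeed, $\omega_{st}=\int_0^1w(\rho+\lambda d_t)\,d\lambda$, where $\rho=\sum_{s\le r<t}d_r$ if $s\le t$ and $\rho=\sum_{t<r<s}d_r$ if $s>t$.

The next lemma is the main step. It bounds from below, by a single function, the charges of all orders that reach a unit of demand without backlogging.

\begin{lemma}\label{lem:side}
Let $v$ be any vector as in Lemma \ref{lem:dual}. There is a function $\varphi$ on $(0,X_T]$ with
\[
\int_0^{X_T}\varphi(\tau)\,d\tau=a\Big(1+\ln\frac\theta a\Big)C(d,z)
\]
such that, for all $\tau\in(X_{t-1},X_t]$ and all $s\le t$,
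\[
0\le\varphi(\tau)\le\theta v_t\qquad\text{and}\qquad\varphi(\tau)\le u_{st}+k_sw(\tau-X_{s-1}).
\]
\end{lemma}

\begin{proof}
Put $H_t=\sum_{r<t}h_r$ for every period. For $t\in\mathcal T$ put $G_t=H_t-v_t$ and $J_t=(G_t,H_t]$. By (c), both endpoints of $J_t$ are nondecreasing in $t$. Hence, for each $\zeta\in\bigcup_tJ_t$, the periods with $\zeta\in J_t$ form a block. Their segments make up an interval $(L_\zeta,R_\zeta]$ with integer endpoints. Define
\[
\varphi(\tau)=\int_{J_t}\min\Big\{\theta,\ a\,\frac{R_\zeta-L_\zeta}{\tau-L_\zeta}\Big\}\,d\zeta
\qquad\text{for }\tau\in(X_{t-1},X_t].
\]
Since $J_t$ has length $v_t$, we have $0\le\varphi(\tau)\le\theta v_t$. Exchanging the order of integration gives
\[
\int_0^{X_T}\varphi=\int_0^1\min\{\theta,a/\lambda\}\,d\lambda\cdot\int_{\bigcup_tJ_t}(R_\zeta-L_\zeta)\,d\zeta
=a\Big(1+\ln\frac\theta a\Big)\sum_td_tv_t,
\]
which is the stated value by (a).

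Now fix $\tau\in(X_{t-1},X_t]$ and $s\le t$. Write $\xi=X_{s-1}$ and $\zeta_s=H_s-p_s$, and let $J'=\{\zeta\in J_t:\zeta\le\zeta_s\}$. The set $J_t\setminus J'$ has length at most $H_t-\zeta_s=u_{st}$. As $\theta\le1$, it contributes at most $u_{st}$ to $\varphi(\tau)$.

Let $\zeta\in J'$. Every $t'\in\mathcal T$ with $s\le t'\le t$ satisfies $G_{t'}\le G_t<\zeta\le H_s\le H_{t'}$, so $\zeta\in J_{t'}$. Consequently $L_\zeta\le\xi<\tau\le R_\zeta$. Integrality gives $R_\zeta-\xi\ge1$, and therefore
\[
\min\Big\{\theta,\ a\,\frac{R_\zeta-L_\zeta}{\tau-L_\zeta}\Big\}
\le\min\Big\{\theta(R_\zeta-\xi),\ a\,\frac{R_\zeta-\xi}{\tau-\xi}\Big\}
=(R_\zeta-\xi)\,w(\tau-\xi).
\]
Moreover, $R_\zeta-\xi$ is the total demand of the periods $t'\ge s$ with $\zeta\in J_{t'}$. By (b),
\[
\int_{J'}(R_\zeta-\xi)\,d\zeta\le\sum_{t'\ge s}d_{t'}(\zeta_s-G_{t'})^+
=\sum_{t'\ge s}d_{t'}(v_{t'}-u_{st'})^+\le k_s.
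\]
Thus $J'$ contributes at most $k_sw(\tau-\xi)$.
\end{proof}

We can now match upper and lower bounds up to an additive constant in $1/\alpha$. The negative part averages over many instances, in the spirit of Immorlica et al. (2008). Its count over dyadic lengths is akin to the lower bound for answering interval queries in two steps (Alon and Schieber, 1987).

\begin{theorem}\label{th:D}
Let $\Delta$ be a positive integer, and consider the SI-situations of any horizon with total demand at most $\Delta$.
\begin{itemize}
\item[(i)] For $\alpha=1/\log_2(e\Delta)$, the harmonic Owen point with $\theta=2a=1/(1+\ln\Delta)$ is an $\alpha$-stable solidary price rule and extends to an $\alpha$-pmas.
\item[(ii)] If every game has an $\alpha$-pmas, or if an $\alpha$-stable solidary rule exists, then $\alpha(\log_2\Delta-1)\le1$. This holds even if all demands and costs belong to $\{0,1\}$.
\end{itemize}
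\end{theorem}

\begin{proof}
(i) For an integer $\rho\ge1$ we have $\int_0^\rho w=a(1+\ln2\rho)$. Fix $s$, and let $\rho_1,\rho_2$ be the demands on the two sides of $X_{s-1}$. If both are positive, then
\[
\sum_td_t\omega_{st}=a\big(2+\ln(4\rho_1\rho_2)\big)\le2a(1+\ln\Delta)=1.
\]
Otherwise the sum is at most $a(1+\ln2\Delta)\le1$.

Take $v$ and $\varphi$ as in Lemma \ref{lem:side}. Reversing time exchanges holding and backlogging and preserves (a)--(c). The same lemma therefore gives a function $\psi$ with the same integral as $\varphi$ such that, for $\tau\in(X_{t-1},X_t]$, we have $\psi(\tau)\le\theta v_t$ and
\[
\psi(\tau)\le u_{st}+k_sw(X_s-\tau)\le u_{st}+k_sw(X_{s-1}-\tau)\qquad\text{for all }s>t.
\]
Whichever $s$ attains the minimum in \eqref{eq:price}, it follows that
\[
d_t\pi_t\ge\int_{X_{t-1}}^{X_t}\min\{\varphi,\psi\}\ge\int_{X_{t-1}}^{X_t}(\varphi+\psi-\theta v_t).
\]
Summing over $t$, we obtain
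\[
\sum_td_t\pi_t\ge\big(2a(1+\ln2)-2a\big)C(d,z)=\frac{\ln2}{1+\ln\Delta}\,C(d,z).
\]
Lemma \ref{lem:price} completes this part.

(ii) Let $T=\Delta$, and let firm $t$ have one unit of demand in period $t$. All purchasing costs are zero. For each period $s$ and each interval of periods $[L,R]$, define technologies by the following table, where $\mathbf 1$ denotes an indicator.
\[
\begin{array}{|c|c|c|c|}
\hline
&k_t&h_t&b_t\\\hline
z^s&1&\mathbf 1[t<s]&\mathbf 1[t\ge s]\\\hline
z^{LR}&\mathbf 1[L\le t\le R]&\mathbf 1[t<L]&\mathbf 1[t\ge R]\\\hline
\end{array}
\]
Either hypothesis gives an ordered $\alpha$-family, whose members we denote by $x^s$ and $x^{LR}$. Under $z^s$, one order in period $s$ serves everyone at cost $1$. Hence $x^s(U)\le1$ for every coalition $U$.

Under $z^{LR}$, the firms outside $[L,R]$ can be served for free. A firm inside needs a setup in $[L,R]$, or pays $h_{L-1}=1$, or pays $b_R=1$. The total cost is thus at least $1$, and $x^{LR}([L,R])\ge\alpha$. Since $z^{LR}\le z^L$ and $z^{LR}\le z^R$,
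\begin{equation}\label{eq:overlap}
\sum_{t=L}^R\min\{x^L_t,x^R_t\}\ge\alpha.
\end{equation}

Apply \eqref{eq:overlap} to every interval of $2^j$ periods, for $0\le j\le J=\lfloor\log_2\Delta\rfloor$. For $j=0$ it says that $x^s_s\ge\alpha$. For $j\ge1$, using $x^L$ on the right half and $x^R$ on the left half, it gives
\[
x^L\big([L+2^{j-1},\,L+2^j-1]\big)+x^R\big([R-2^j+1,\,R-2^{j-1}]\big)\ge\alpha.
\]
Add all these inequalities. For each $s$, the sets on which $x^s$ is evaluated are pairwise disjoint, so the left-hand sides total at most $\Delta$. The number of inequalities is
\[
\sum_{j=0}^J(\Delta-2^j+1)\ge(J+1)\Delta-2^{J+1}=\Delta(\log_2\Delta+\gamma-2^\gamma),
\]
where $\gamma=J+1-\log_2\Delta\in(0,1]$. The result follows from $2^\gamma\le1+\gamma$.
\end{proof}

The last construction uses inventory and backlog together. If backlogging is forbidden, so that only orders with $s\le t$ may serve period $t$, the answer has a different order of magnitude.

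\begin{proposition}
Suppose that backlogging is forbidden, the total demand is at most $\Delta$ and the horizon is unrestricted. As $\Delta\to\infty$, the best guaranteed $\alpha$, both for $\alpha$-pmas and for $\alpha$-stable solidary rules, is $(1+o(1))\ln\ln\Delta/\ln\Delta$.
\end{proposition}

\begin{proof}
Take $\theta=1$ and let $a\in(0,1]$ solve $a(1+\ln(\Delta/a))=1$. Then $a=(1+o(1))/\ln\Delta$. Restrict the minimum in \eqref{eq:price} to $s\le t$. The weights of each order total at most $\int_0^\Delta w=1$. Lemma \ref{lem:side}, applied with prohibitively large backlogging costs, gives
\[
\sum_td_t\pi_t\ge a\big(1+\ln(1/a)\big)C(d,z).
\]
The proof of Lemma \ref{lem:price} now yields the guarantee.

Conversely, delete firm $1$ and the technology $z^1$ from the construction for Theorem \ref{th:T}(i)--(ii). The remaining plans use no backlog, and the same argument gives $\alpha\le1/(T-1)+1/(M-1)$. The total demand is at most $2M^T$. Choose $M=\lceil\ln\Delta\rceil$ and $T=\lfloor\ln(\Delta/2)/\ln M\rfloor$.
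\end{proof}

\section{Innovating firms and stability}

We now allow arbitrary rules and protect only the firm that lowers its costs. If this protection fails, the firm gains by hiding its technology from the consortium.

Note first that every SI-game has a nonnegative core-allocation. Take $v$ from Lemma \ref{lem:dual} for $(d^N,z^N)$ and put $y_i=\sum_tv_td^i_t$. By (a), $y(N)=c(N)$. By (b), the units of a coalition that are served by any one order are charged at most their delivery cost plus the setup cost of that order. Hence $y(S)\le c(S)$.

\begin{theorem}\label{th:34}
\begin{itemize}
\item[(i)] Let $y$ be a nonnegative core-allocation of an SI-game, and suppose that one firm $i$ lowers its costs. The new game has a nonnegative $3/4$-stable allocation $x$ with $x_i\le y_i$.
\item[(ii)] For every $\alpha>3/4$ there is an SI-situation, in which all firms have the same technology, with the following property. For each $\alpha$-stable allocation $y$, some firm $i$ can lower its setup costs so that every $\alpha$-stable allocation $x$ of the new game has $x_i>y_i$.
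\end{itemize}
In particular, no innovation monotonic rule on all SI-situations is $\alpha$-stable for $\alpha>3/4$.
\end{theorem}

\begin{proof}
(i) Let $c$ and $c'$ be the old and the new game, and let $y'$ be a nonnegative core-allocation of $c'$. If $y'_i\le y_i$, take $x=y'$. Otherwise $c'(N)>0$, and we rescale so that $c'(N)=1\le c(N)$. Put
\[
\bar y=y/c(N),\qquad f=y'_i,\qquad g=\bar y_i,\qquad\lambda=\frac{f-g}{1-g}.
\]
Then $0\le g\le y_i<f\le1$ and $0<\lambda\le f$. Define $x_i=g$ and $x_j=(1-\lambda)y'_j+\lambda\bar y_j$ for $j\ne i$.

If $i\notin S$, both $y'(S)$ and $\bar y(S)$ are at most $c(S)=c'(S)$, and so is $x(S)$. If $i\in S$, then
\[
x(S)\le(1-\lambda)(y'(S)-f)+\lambda(1-g)+g=(1-\lambda)(y'(S)-f)+f\le y'(S)\le c'(S).
\]
For $S=N$ the first inequality is an equality. Hence
\[
x(N)=1-\lambda(1-f)\ge1-f(1-f)\ge3/4.
\]

(ii) Fix integers $m\ge2$ and $q\ge1$, and put $M=2mq$. There are $2m$ firms and $2M$ periods. For $\ell=1,\dots,M$, \emph{lot} $\ell$ is a demand of $M^{2\ell}$ units in period $2\ell$. It belongs to the firm in $\{1,\dots,2m\}$ congruent to $\ell$ modulo $2m$. Initially all firms have
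\[
k_t=1,\quad h_t=0,\quad b_t=M,\quad p_{2\ell}=M^{1-2(\ell+m)},\quad p_{2\ell-1}=M^{3-2(\ell+m)}.
\]
Say that an order in period $2\ell$ \emph{covers} the lots $\ell,\dots,\ell+m-1$, and that an order in period $2\ell-1$ covers the lots $\ell,\dots,\ell+m-2$. Delivering a lot costs at most $1/M$ from an order that covers it, and at least $M$ from any other order. A plan that serves each of its lots from a covering order therefore costs at most its setups plus $1$.

The lots of $\{1,\dots,m\}$ form $q$ runs of length $m$, so this coalition costs at most $q+1$. Hence some $i\le m$ has
\begin{equation}\label{eq:before}
y_i\le(q+1)/m.
\end{equation}
Let firm $i$ reduce its setup cost to zero in every period $2\ell-1$ with $\ell\equiv i+1\pmod m$, and let $c'$ be the new game.

Call a lot \emph{special} if its index is congruent to $i$ modulo $m$. There are $2q$ special lots, owned by firms $i$ and $i+m$. The free orders cover no special lot, and they cover all other lots with index above $i$. No order covers two special lots. Since $M\ge2q$, we get $c'(N)\ge2q$. Now consider three coalitions.
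\begin{itemize}
\item $S_1=N\setminus\{i+m\}$ can use the free orders. One paid order covers the lots $1,\dots,i$, and $q-1$ more cover the remaining lots of firm $i$. Thus $c'(S_1)\le q+1$.
\item $S_2=\{i+1,\dots,i+m\}$ has $q$ runs of $m$ lots. Thus $c'(S_2)\le q+1$.
\item $S_3=N\setminus\{i,\dots,i+m-1\}$ has at most $q+1$ runs of at most $m$ lots. Thus $c'(S_3)\le q+2$.
\end{itemize}
Firm $i$ belongs to exactly one of them, and every other firm to exactly two. Any $\alpha$-stable allocation $x$ of $c'$ therefore satisfies $2x(N)-x_i\le3q+4$, and so
\begin{equation}\label{eq:after}
x_i\ge(4\alpha-3)q-4.
\end{equation}
For $\alpha>3/4$ and sufficiently large $m$ and $q$, this exceeds the bound in \eqref{eq:before}.
\end{proof}

The penalty under a core selection can be large.

\begin{example}
Take $m=q=100$ and $\alpha=1$ in the last construction. The total cost lies between $200$ and $201$, both before and after the innovation. Whatever core-allocation is in force, \eqref{eq:before} identifies a firm that pays at most $1.01$. Once that firm shares its free setups, \eqref{eq:after} shows that every core-allocation charges it at least $96$.
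\end{example}

\section{Concluding Remarks}

Setup costs leave the core of a lot-sizing consortium nonempty, but they can remove every selection with the monotonicity properties of the Owen point. For solidarity and population monotonicity, the worst-case loss is a factor $T$ in terms of the horizon and $\log_2\Delta+O(1)$ in terms of the total demand. Our negative results for population monotonicity rely on newcomers changing the technology, so they do not apply to ELS-games.

Two questions remain. (1) Theorem \ref{th:34} is sharp for one innovation from a given situation, but it does not give a $3/4$-stable innovation monotonic rule on all SI-situations. We do not know whether any positive constant is attainable there; by Theorem \ref{th:T}, no price rule attains one. (2) We have bounded the horizon and the total demand separately, and the best guarantee when both are bounded is not determined here.

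\end{document}
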